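# Metrics that are easier to estimate than total variation: the exact trade-off with distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In their study of topic models, Bing, Bunea and Niles-Weed proved a lower bound for estimating any metric $D$ with $\mathrm{TV}\le D\le\kappa\,\mathrm{TV}$ between two distributions on $p$ points. They asked whether some metric in this class is strictly easier to estimate than the total variation distance. We determine the smallest minimax risk in the class, up to universal constants, for every $p$, every distortion $\kappa$ and every sample size $M$. For $M\ge p$ and $\kappa\le p^{1/4}$, it is
$$\frac1\kappa\sqrt{\frac{p}{M\log(ep/\kappa^4)}} .$$
The rate is attained by an explicit metric. In particular, for $M\ge p$, a metric that dominates total variation can be estimated, uniformly over all pairs of distributions, at the two-sample testing rate $p^{1/4}/\sqrt M$. We also show that no single metric is optimal at all sample sizes. If a metric that dominates total variation can be estimated to a small constant accuracy from $M_0$ samples, then its risk at every $M\ge p$ is at least of order $(M_0\log p)^{-1/4}\sqrt{p/M}$. This is sharp when $p^{2/3+\delta}\le M_0\le p/\log p$, for fixed $\delta>0$ and large $p$.

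## 1. Introduction

This paper studies how much easier it can become to estimate a distance between discrete distributions when the distance may deviate from total variation (TV) by a prescribed factor.

The question comes from Bing, Bunea and Niles-Weed [1]. They compare documents through the Wasserstein distance between mixing measures, which requires a ground metric on the topics. Since the user chooses this metric, their lower bounds cover every metric that is bi-Lipschitz equivalent to TV. These bounds fall below the known rate for TV by a logarithmic factor and by the distortion of the metric. Remark 3 of [1] leaves open whether the class contains metrics that are strictly easier to estimate.

The obvious candidate is not easier. The metric $\frac12\sqrt p\,\|P-Q\|_2$ dominates TV and has a polynomial square. However, on distributions supported on two given points it equals $\sqrt{p/2}\,\mathrm{TV}$, so its risk from $M$ samples is at least of order $\sqrt{p/M}$. An easier metric must behave like a Euclidean distance on small, diffuse differences and like TV on heavy symbols, while satisfying the triangle inequality exactly.

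We address two problems:

(i) Find the smallest minimax risk of a metric within a factor $\kappa$ of TV, and a metric that attains it.

(ii) Decide whether one metric can be optimal at all sample sizes.

## 2. Our contributions

### 2.1. Background on estimation and testing in total variation

Let $\mathcal P_p$ be the set of distributions on $p\ge2$ points. For $\kappa\in[1,\infty]$, let $\mathcal D_p(\kappa)$ be the set of Borel metrics $D$ on $\mathcal P_p$ such that
$$\mathrm{TV}(P,Q)\le D(P,Q)\le\kappa\,\mathrm{TV}(P,Q)\qquad\text{for all }P,Q .$$
The second inequality is dropped when $\kappa=\infty$. The first prevents any gain by rescaling. Given $M$ independent samples from each of $P$ and $Q$, the minimax risk of $D$ is
$$R_M(D)=\inf_{\widehat D}\ \sup_{P,Q\in\mathcal P_p}\mathbb E\,|\widehat D-D(P,Q)| .$$

For $M\ge p$ and $\log M\lesssim\log p$, it is known that $R_M(\mathrm{TV})\asymp\sqrt{p/(M\log p)}$ [10, 15]. Appendix C of [1] shows that, for $M\gtrsim p$ and every $D\in\mathcal D_p(\kappa)$,
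$$R_M(D)\gtrsim\frac1\kappa\sqrt{\frac p{M\log^2p}} .\tag{1}$$
Testing whether $P=Q$ is much easier. The critical separation in TV is of order $p^{1/4}M^{-1/2}+p^{1/2}M^{-3/4}$ [6, 13].

The closest earlier work is that of Canonne, Jain, Kamath and Li [5]. Up to one logarithm, they determine the cost of the tolerant test between $\mathrm{TV}\le\epsilon_1$ and $\mathrm{TV}\ge\epsilon_2$. Related testing problems are treated in [7, 11], and a relaxation of TV designed for inference is proposed in [9]. An estimator of $D\in\mathcal D_p(\kappa)$ yields a tolerant test with $\epsilon_2/\epsilon_1=2\kappa$, so the lower bounds of [5] apply here. A test, however, only separates two sets of pairs $(P,Q)$. It does not supply a metric whose value can be estimated at every pair.

### 2.2. The optimal trade-off between distortion and accuracy

Define
$$\kappa_*=\frac{\sqrt p}{(p\wedge M)^{1/4}},\qquad\bar\kappa=\kappa\wedge\kappa_*,\qquad L=1+\log\frac{\kappa_*}{\bar\kappa},$$
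and
$$\varepsilon(p,M,\kappa)=1\wedge\frac1{\bar\kappa}\left(\sqrt{\frac p{ML}}+\frac p{ML}\right).\tag{2}$$
Theorem 1 shows that $\inf_{D\in\mathcal D_p(\kappa)}R_M(D)\asymp\varepsilon(p,M,\kappa)$ for all $p$, $M$ and $\kappa$. The main cases are as follows.

| Sample size | Distortion | Risk of the easiest metric |
|---|---|---|
| $M\ge p$ | $\kappa\asymp1$ | $\sqrt{p/(M\log p)}$ |
| $M\ge p$ | $\kappa\le p^{1/4}$ | $\kappa^{-1}\sqrt{p/(M\log(ep/\kappa^4))}$ |
| $M\ge p$ | $\kappa\ge p^{1/4}$ | $p^{1/4}M^{-1/2}$ |
| $p^{2/3}\le M\le p$ | $\kappa\ge\kappa_*$ | $p^{1/2}M^{-3/4}$ |

At bounded distortion, no metric improves on the rate for TV. At growing distortion, easier metrics exist, and the factor $1/\kappa$ in (1) is attained until the testing rate is reached. The main new ingredient is the construction of these metrics.

### 2.3. No metric is optimal at all sample sizes

Our metric does not depend on $M$ once $M\ge p$, but it does for smaller $M$. Theorem 2 shows that this dependence is unavoidable. If $D\in\mathcal D_p(\infty)$ has small constant risk at sample size $M_0$, then
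$$R_M(D)\gtrsim\Big(\frac p{M_0\log p}\Big)^{1/4}\,\frac{p^{1/4}}{\sqrt M}\qquad\text{for all }M\ge p .$$
Our construction matches this bound for $p^{2/3+\delta}\le M_0\le p/\log p$, with $\delta>0$ fixed and $p$ large. Unlike (1) and the bounds that come from tolerant testing, this result uses the triangle inequality.

Throughout, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are positive and universal. Unnumbered constants may change from line to line.

## 3. A new family of distances for discrete distributions

We transform each probability and then apply a norm. Fix real parameters $0<m\le p$ and $\rho\ge1$. With $\mathrm{Si}(a)=\int_0^a s^{-1}\sin s\,ds$, let
$$g(a)=\int_0^a\mathrm{Si}(s)\,ds+\frac{a^2}\rho,\qquad\Psi(P)=\big(g(\sqrt{mP_i})\big)_{i\le p}.$$
Put $\phi(s)=s^2/(1+|s|)$ and $\gamma=m/\rho^2$, and consider the Luxemburg norm
$$\|v\|_\phi=\inf\Big\{t>0:\sum_{i=1}^p\phi(v_i/t)\le\gamma\Big\}.$$
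Our distance is
$$D_{m,\rho}(P,Q)=\frac4\rho\sqrt{\frac pm}\ \|\Psi(P)-\Psi(Q)\|_\phi .\tag{3}$$

**Proposition 1.** *For $0<m\le p$ and $\rho\ge1$, the function $D_{m,\rho}$ is a metric, and*
$$\mathrm{TV}\le D_{m,\rho}\le12\rho\sqrt{p/m}\ \mathrm{TV}.$$

*Proof.* See Appendix A.1.

**Remark 1 (The ingredients).** The map $\Psi$ is roughly linear for $P_i\le1/m$, behaves like the variance-stabilizing square root up to $P_i=\rho^2/m$, and is roughly linear again beyond that point. The sine integral makes $g$ an even entire function of exponential type, which permits unbiased estimation from Poisson counts. The function $\phi$ is of Huber type, and its transition point is proportional to the distance itself. Thus a larger distance is a smoother functional.

Damping a squared difference by its absolute value also appears in the test statistic of [5], at a scale fixed by the sample size. Norms between $\ell_1$ and $\ell_2$ were used for identity testing in [2].

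## 4. Optimal estimation of metrics that are bi-Lipschitz equivalent to total variation

### 4.1. A finite sample upper bound

**Proposition 2.** *There is a universal constant $C_1\ge1$ such that, for all $0<m\le p$, $\rho\ge1$, $M\ge1$ and $\Lambda\ge m/M$,*
$$R_M(D_{m,\rho})\lesssim\frac1\rho\sqrt{\frac p{M\Lambda}}\ \Big\{1+\frac{\rho^2}{\sqrt m}\,(1+\Lambda^{-1/2})\,e^{C_1\Lambda}\Big\}.$$

*Proof.* See Appendix A.2.

The norm in (3) solves $F(t)=\gamma t$, where $F(t)=\sum_i\Delta_i^2/(t+|\Delta_i|)$ and $\Delta=\Psi(P)-\Psi(Q)$. Following the principle of [4, 10, 12, 16], we approximate each summand by a function with an unbiased estimator. A uniform approximation would lose the gain from $\rho$. We therefore keep the factor $\Delta_i^2$ exact and smooth only the denominator, which gives a relative error bound near $\Delta_i=0$.

### 4.2. The minimax rate of the easiest metric

**Theorem 1.** *For all $p\ge2$, $M\ge1$ and $\kappa\in[1,\infty]$,*
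$$\inf_{D\in\mathcal D_p(\kappa)}R_M(D)\asymp\varepsilon(p,M,\kappa).$$
*The upper bound is attained by TV or by a metric of the form (3). For given $p$ and $\kappa$, one metric attains it for all $M\ge p$.*

*Proof.* See Appendices A.4 and A.5.

**Remark 2 (The lower bound).** With $\log p$ in place of $L$, the lower bound is essentially a consequence of the tolerant testing bound of [5]. We give a complete proof because $L$ is of smaller order when $\kappa$ is near $\kappa_*$. It uses the duality between moment matching and polynomial approximation, as in [1, 5, 16].

### 4.3. Consequences for topic models with known weights

Let $A_1,\dots,A_K\in\mathcal P_p$ be topics, with $K\ge2$. For weight vectors $\alpha$ and $\beta$, let $W_D$ be the Wasserstein distance between $\sum_k\alpha_k\delta_{A_k}$ and $\sum_k\beta_k\delta_{A_k}$, with ground metric $D$.

The dictionary term in Theorem 3 of [1] is proved in an experiment where all weights are known and each of $n$ documents, of length $N$, covers one topic. This gives $M\asymp nN/K$ words from each topic.

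**Corollary 1.** *Suppose that $M$ independent words are observed from each topic, and that $\alpha,\beta$ are known and have at most $\tau$ nonzero entries each. For every $\kappa$, there are $D\in\mathcal D_p(\kappa)$ and an estimator with*
$$\sup_{A_1,\dots,A_K\in\mathcal P_p}\mathbb E|\widehat W-W_D|\lesssim\tau^2\,\varepsilon(p,M,\kappa).$$
*If $\alpha$ and $\beta$ are distinct coordinate vectors, this supremum is $\gtrsim\varepsilon(p,M,\kappa)$ for every $D\in\mathcal D_p(\kappa)$ and every estimator.*

*Proof.* Estimate the at most $\tau^2$ relevant costs $D(A_k,A_l)$ by Theorem 1, and solve the transport problem with the estimated costs. Its value changes by at most the largest cost error. In the second claim, $W_D$ is the distance between two topics, and Theorem 1 applies. ∎

In this experiment, therefore, the inverse dependence on distortion found in [1] cannot be improved for $\kappa\le p^{1/4}$. We make no such claim when the weights must also be estimated.

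## 5. The large-sample price of being estimable from few samples

**Theorem 2.** *There is a universal constant $c_0>0$ such that the following hold.*

*(a) If $D\in\mathcal D_p(\infty)$ and $R_{M_0}(D)\le c_0$, then*
$$R_M(D)\gtrsim(M_0\log p)^{-1/4}\sqrt{p/M}\qquad\text{for all }M\ge p .$$

*(b) Let $0<\delta<1/3$, let $p$ be sufficiently large in terms of $\delta$, and let $p^{2/3+\delta}\le M_0\le p/\log p$. Then a metric $D$ of the form (3) satisfies $R_{M_0}(D)\lesssim p^{-\delta/2}$ and*
$$R_M(D)\lesssim(\delta M_0\log p)^{-1/4}\sqrt{p/M}\qquad\text{for all }M\ge p .$$

*Proof.* See Appendix A.7.

For example, a metric that dominates TV can be estimated consistently from $p^{3/4}$ samples. Every such metric misses the rate $p^{1/4}/\sqrt M$, at all $M\ge p$, by a factor of at least $c\,p^{1/16}/\log^{1/4}p$.

**Remark 3 (Idea of the proof).** With $M_0$ samples, pairs at constant TV distance cannot be distinguished from certain pairs that differ slightly on about $M_0\log p$ symbols. Hence $D$ must be large on the latter pairs. We join them by a stationary, reversible random path and cut it into steps that $M$ samples cannot reliably detect. By the triangle inequality, $D$ cannot be small on all the steps.

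Reversibility removes the first-order statistical signal of a step. The use of a stationary path is inspired by the Maurey–Pisier rotation argument [14], and the final change of measure is in the spirit of [3].

## Appendix A. Proofs

For $\zeta\in\mathbb C^2$ we write $|\zeta|=|\zeta_1|+|\zeta_2|$. We use the convention $0/0=0$, and $\pi_x$ denotes the Poisson law with mean $x$.

### A.1. Proof of Proposition 1

The function $\phi$ is even, convex and vanishes only at zero, so $\|\cdot\|_\phi$ is a norm. For $a\ge0$ we have $\frac12(a\wedge1)\le\mathrm{Si}(a)\le a\wedge2$. Hence $G(u)=g(\sqrt u)$ satisfies
$$\frac1{4\sqrt{1+u}}+\frac1\rho\le G'(u)\le\frac32 .\tag{4}$$
In particular, $\Psi$ is injective and $D_{m,\rho}$ is a metric.

Let $\Delta=\Psi(P)-\Psi(Q)$ and $t_*=\|\Delta\|_\phi$. By the definition of the norm,
$$F(t_*)=\gamma t_*,\qquad\text{where}\quad F(t)=\sum_i\frac{\Delta_i^2}{t+|\Delta_i|}.\tag{5}$$
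By (4), $\gamma t_*\le\sum_i|\Delta_i|\le3m\,\mathrm{TV}$. Thus $t_*\le3\rho^2\,\mathrm{TV}$, which is the upper bound.

For the lower bound, put $w_i=\rho\wedge4\sqrt{1+m(P_i+Q_i)}$ and $S=\sum_iw_i|\Delta_i|$. Then $2m\,\mathrm{TV}\le S$ by (4), and $\sum_iw_i^2\le48p$. Cauchy–Schwarz gives
$$S^2\le F(t_*)\sum_iw_i^2(t_*+|\Delta_i|)\le\gamma t_*(48pt_*+\rho S)\le48z^2+zS,$$
where $z=t_*\sqrt{mp}/\rho$. Therefore $S\le8z$, and $\mathrm{TV}\le4z/m=D_{m,\rho}$. ∎

### A.2. Proof of Proposition 2

We use Lemmas 1 and 2 of Appendix A.3.

*Poisson sampling.* It suffices to treat independent counts $X_i\sim\pi_{x_i}$ and $Y_i\sim\pi_{y_i}$, where $x_i=MP_i/2$ and $y_i=MQ_i/2$. Indeed, the two totals have a known law, and both are at most $M$ with probability at least $1/4$. The experiment conditioned on this event can be simulated from $M$ samples of each distribution. Conditioning multiplies the risk by at most four.

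*Estimation of $F(t)$.* From $|\sin z/z|\le e^{|\operatorname{Im}z|}$ and the bound $|\mathrm{Si}|\le2$ on $\mathbb R$, we get
$$|g'(z)|\le2(1\wedge|z|)e^{|\operatorname{Im}z|}+2|z|/\rho,\qquad z\in\mathbb C.\tag{6}$$
Set $\sigma=\sqrt{m/(M\Lambda)}\le1$, and let $h_t$ and $V$ be as in Lemma 1. Put
$$a_i=(\sqrt{mP_i},\sqrt{mQ_i})=\sigma\sqrt{2\Lambda}\,(\sqrt{x_i},\sqrt{y_i}),\qquad V_i=V(a_i).$$
Then
$$\sum_i|a_i|^2\le4m,\qquad V_i\le3+|a_i|^2/\rho^2,\qquad V_i\le\sigma+2|a_i| .\tag{7}$$

Apply Lemma 2 to $H(\zeta)=h_t(\sigma\sqrt{2\Lambda}\,\zeta)$, and let $\widehat F(t)=\sum_i\widehat H(X_i,Y_i)$. By Lemma 1(b), its hypothesis holds at $(x_i,y_i)$ with $b=C\sigma V_i$ and $\Omega=C\sqrt\Lambda$. Using (7) and $\sum_i(x_i+y_i)=M$, we obtain, for a universal $C_1\ge1$,
$$\operatorname{Var}\widehat F(t)\le C\sigma^2e^{2C_1\Lambda}\sum_iV_i^2\{1\wedge(x_i+y_i)\}\le C\sigma^2m(1+\Lambda^{-1})e^{2C_1\Lambda}=:v .\tag{8}$$

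For $t>0$, the numbers $\Delta_i^2/(t+|\Delta_i|)^2$ are at most one and sum to at most $F(t)/t$. Lemma 1(a) and (7) therefore give
$$|\mathbb E\widehat F(t)-F(t)|\le b_0\{F(t)/t+\gamma\},\qquad b_0=C\sigma .\tag{9}$$

*Estimation of the root.* Define
$$\widehat t=\int_0^\infty\mathbf 1\{\widehat F(t)>\gamma t\}\,dt .$$
Since $F$ is nonincreasing, (5) and (9) imply
$$\mathbb E\widehat F(t)-\gamma t\le\gamma(t_*-t+2b_0)\qquad\text{for }t>t_* .$$
For $2b_0\le t\le t_*$, they imply
$$\mathbb E\widehat F(t)-\gamma t\ge\gamma\{t_*(1-b_0/t)-b_0-t\}\ge\gamma\{(t_*-t)/2-2b_0\}.$$

Suppose that $t\ge2b_0$ and $|t-t_*|\ge8b_0$. Then $\mathbb E\widehat F(t)-\gamma t$ has the sign of $t_*-t$, and its modulus is at least $\gamma|t-t_*|/4$. Chebyshev's inequality and integration in $t$ yield
$$\mathbb E|\widehat t-t_*|\le18b_0+\int_{\mathbb R}\Big(1\wedge\frac{16v}{\gamma^2s^2}\Big)ds=18b_0+\frac{16\sqrt v}\gamma .$$
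Multiplying by $4\rho^{-1}\sqrt{p/m}$ proves the claim. ∎

### A.3. Lemmas used in the proof of Proposition 2

**Lemma 1.** *Let $\rho\ge1$, $0<\sigma\le1$ and $t\ge0$. Let $g$ be any even entire function that is real on $\mathbb R$ and satisfies (6). Put*
$$\Delta(a)=g(a_1)-g(a_2),\qquad V(a)=\sigma+(1\wedge|a|)+|a|/\rho .$$
*There is an entire function $h_t$ on $\mathbb C^2$, real on $\mathbb R^2$, even in each variable and depending continuously on $t$, such that for all $a\in\mathbb R^2$ and $\zeta\in\mathbb C^2$:*

*(a)* $\displaystyle\Big|h_t(a)-\frac{\Delta(a)^2}{t+|\Delta(a)|}\Big|\le C\sigma V(a)\,\frac{\Delta(a)^2}{(t+|\Delta(a)|)^2}$;

*(b)* $|h_t(a+\sigma\zeta)-h_t(a)|\le C\sigma V(a)\,e^{C|\zeta|}$.

*Proof.* On $\mathbb R^2$, define $B=t+|\Delta|+\sigma V\ge\sigma^2$. Functions written without an argument are evaluated at $a$. Integrating (6) along segments, and using $V\ge\sigma$, gives
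$$|\Delta(a+\sigma\zeta)-\Delta|\le C\sigma V(1+|\zeta|)^2e^{|\operatorname{Im}\zeta|}.\tag{10}$$

For $z\in\mathbb R^2$, write $V'=V(a+\sigma z)$ and $B'=B(a+\sigma z)$. We have $|V'-V|\le2\sigma|z|$, and hence $V\le V'(1+2|z|)$. It follows that
$$|B'-B|\le C\sigma V(1+|z|)^2,\qquad\frac B{B'}\le1+\frac{|B'-B|}{\sigma V'}\le C(1+|z|)^3 .$$
Consequently,
$$|1/B'-1/B|\le C\sigma V(1+|z|)^5/B^2 .\tag{11}$$

Let $k(\zeta)=c\prod_{j=1}^2(\sin\zeta_j/\zeta_j)^8$, normalized to integrate to one over $\mathbb R^2$. The bound $|\sin u/u|\le Ce^{|\operatorname{Im}u|}/(1+|u|)$ gives
$$\int_{\mathbb R^2}|k(\zeta-z)|(1+|z|)^5dz\le Ce^{C|\zeta|}.$$
By analytic continuation, $\int k(\zeta-z)\,dz=1$ for every $\zeta\in\mathbb C^2$. Define
$$w(\xi)=\sigma^{-2}\int_{\mathbb R^2}k\Big(\frac{\xi-u}\sigma\Big)\frac{du}{B(u)},\qquad h_t(\xi)=\Delta(\xi)^2w(\xi).$$
These functions have the required analyticity, symmetry and continuity in $t$. By (11),
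$$|w(a+\sigma\zeta)-1/B|\le C\sigma Ve^{C|\zeta|}/B^2.\tag{12}$$

Part (a) follows from (12) at $\zeta=0$ and from
$$0\le\frac1{t+|\Delta|}-\frac1B\le\frac{\sigma V}{(t+|\Delta|)^2}.$$

For (b), put $\widetilde\Delta=\Delta(a+\sigma\zeta)$, so that $|\widetilde\Delta|\le CBe^{C|\zeta|}$ by (10). In the identity
$$h_t(a+\sigma\zeta)-\frac{\Delta^2}B=\frac{\widetilde\Delta^2-\Delta^2}B+\widetilde\Delta^2\Big\{w(a+\sigma\zeta)-\frac1B\Big\},$$
both terms have modulus at most $C\sigma Ve^{C|\zeta|}$, by (10) and (12). Subtracting the identity at $\zeta=0$ proves (b). ∎

**Lemma 2.** *Let $H$ be an entire function of exponential type on $\mathbb C^2$, real on $\mathbb R^2$ and even in each variable. There is a function $\widehat H$ such that $\mathbb E\widehat H(X,Y)=H(\sqrt x,\sqrt y)$ for all $x,y\ge0$ and independent $X\sim\pi_x$, $Y\sim\pi_y$. If, at a given $(x,y)$,*
$$|H((\sqrt x,\sqrt y)+\zeta)-H(\sqrt x,\sqrt y)|\le be^{\Omega|\zeta|}\qquad\text{for all }\zeta\in\mathbb C^2,$$
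*then $\operatorname{Var}\widehat H(X,Y)\le Cb^2e^{C\Omega^2}\{1\wedge(x+y)\}$.*

*Proof.* The function $f(x,y)=H(\sqrt x,\sqrt y)=\sum c_{jl}x^jy^l$ is entire and of exponential type. Thus $|c_{jl}|\le R^{j+l+1}/(j!\,l!)$ for some $R$. With $(X)_j$ denoting the falling factorial, let
$$\widehat H(X,Y)=\sum_{j,l}c_{jl}(X)_j(Y)_l .$$
The sum of the absolute values of the terms is at most $R(1+R)^{X+Y}$. This variable has all moments, so we may take expectations termwise. The identities
$$\mathbb E(X)_j=x^j,\qquad\mathbb E(X)_j(X)_{j'}=\sum_{r\ge0}\frac{x^r}{r!}\,(\partial_x^rx^j)(\partial_x^rx^{j'})$$
give unbiasedness and
$$\operatorname{Var}\widehat H=\sum_{j+l\ge1}\frac{x^jy^l}{j!\,l!}\,\{\partial_x^j\partial_y^lf(x,y)\}^2 .$$

Put $s_1=\sqrt{x\vee1}$ and $s_2=\sqrt{y\vee1}$. For $j+l\ge1$, we have $x^jy^l\le\{1\wedge(x+y)\}s_1^{2j}s_2^{2l}$. Let $Z_1,Z_2$ be independent standard complex Gaussian variables. Since $\mathbb EZ_1^j\bar Z_1^{j'}=j!\,\mathbf 1\{j=j'\}$,
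$$\operatorname{Var}\widehat H\le\{1\wedge(x+y)\}\ \mathbb E\,|f(x+s_1Z_1,y+s_2Z_2)-f(x,y)|^2 .$$

The principal square root of $x+s_1Z_1$ lies within $|Z_1|$ of $\sqrt x$ if $x\ge1$, and within $\sqrt{|Z_1|}$ if $x<1$. The same holds in the second variable. The last expectation is therefore at most $b^2\,\mathbb Ee^{2\Omega(2+|Z_1|+|Z_2|)}\le Cb^2e^{C\Omega^2}$. ∎

### A.4. Proof of the upper bound in Theorem 1

Since $R_M(\mathrm{TV})\le1$, it suffices to attain the second expression in the minimum (2). That expression is at most two when $M\ge p$. Choose
$$\Lambda=L/C_1,\qquad m=(p\wedge ML)/C_1,\qquad\rho=\frac{\bar\kappa}{12}\sqrt{\frac mp}.$$
Then $m\le p$ and $\Lambda\ge m/M$. For $M\ge p$, neither $m$ nor $\rho$ depends on $M$.

*Case $\rho\ge1$.* Proposition 1 gives $D_{m,\rho}\in\mathcal D_p(\kappa)$. Moreover,
$$\frac{\rho^2}{\sqrt m}\,e^{C_1\Lambda}\le\frac{\bar\kappa^2\sqrt{L(p\wedge M)}}p\,e^L=\sqrt L\,e^{2-L}\lesssim1 .$$
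Proposition 2 now yields
$$R_M(D_{m,\rho})\lesssim\frac1{\bar\kappa}\sqrt{\frac p{p\wedge ML}}\sqrt{\frac p{ML}},$$
as required.

*Case $\rho<1$.* We take $D=\mathrm{TV}$. If $ML\le p$, then $\bar\kappa\lesssim\sqrt{p/(ML)}$, so $\varepsilon\asymp1$ and the trivial bound suffices.

If $ML>p$, then $\bar\kappa\lesssim1$ and $m=p/C_1$. Repeat the construction of $\widehat F$ in Appendix A.2 with $t=0$ and $g(a)=a^2$, which satisfies (6) with parameter $\rho=1$. Here $F(0)=2m\,\mathrm{TV}$. By Lemma 1(a) and (7), the bias is at most $C\sigma p$. By (8) and $e^L\le e\sqrt p$, so is the standard deviation. Hence $R_M(\mathrm{TV})\lesssim\sigma=\sqrt{p/(ML)}$. ∎

### A.5. Proof of the lower bound in Theorem 1

Both of our lower bounds use the following reduction. Given intensities $x,y\in\mathbb R_+^p$, observe independent counts with laws $\pi_{x_i}$ and $\pi_{y_i}$. Conditionally on their totals, they are samples from $P=x/\|x\|_1$ and $Q=y/\|y\|_1$. By Chernoff's bound,
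$$\|x\|_1\wedge\|y\|_1\ge100M\quad\Longrightarrow\quad\mathbb P\{\text{both totals are at least }5M\}\ge1-2e^{-50M}.\tag{13}$$
We can therefore run a fixed-sample estimator on these data, returning zero when there are too few observations.

If $p$ is bounded by a constant, then $\varepsilon\lesssim M^{-1/2}$. The claim follows by comparing two Bernoulli$(1/2)$ laws with the pair Bernoulli$(1/2)$, Bernoulli$(1/2+cM^{-1/2})$. Assume from now on that $p$ is large.

*The priors.* Let $\eta=c_2\varepsilon$, where $c_2$ is a small constant, and set
$$\lambda=1000M/p,\qquad\lambda'=\lambda+L,\qquad\ell=\sqrt{L\lambda'},\qquad d=\lceil100L\rceil,\qquad h=3000\eta\lambda .$$
Let $I$ and $r$ be as in Lemma 3 of Appendix A.6. Since $r\gtrsim\sqrt{\lambda/L}+1/L$, for small $c_2$ we have
$$h\le\lambda,\qquad h/r\le Cc_2/\bar\kappa\le1/4 .\tag{14}$$

If $\kappa\le\kappa_*$, let $\nu=\nu_+-\nu_-$ be the signed measure given by that lemma. If $\kappa>\kappa_*$, let $\nu=0$. Define probability measures on $I$ by
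$$\mu_0=\tfrac12\nu_++(1-\tfrac12\|\nu_+\|)\delta_\lambda,\qquad\mu_1=\tfrac14(\delta_{\lambda-h}+\delta_{\lambda+h})+\tfrac12\nu_-+\tfrac12(1-\|\nu_-\|)\delta_\lambda .$$
Their moments agree up to order $d$ in the first case, and up to order one in the second. In both cases,
$$\int|x-\lambda|\,d\mu_0\le h^2/r,\qquad\int(x-\lambda)^2d\mu_j\le\ell^2(h/r)^2\quad(j=0,1).\tag{15}$$
The second bound uses $|x-\lambda|\le\ell$ on $I$, the inequality $r\le\ell$ and, in the first case, the equality of second moments.

Under prior $j$, the pairs $(x_i,y_i)$ are independent. With probability $\beta=\lambda/(2\lambda')$, a pair equals $(\lambda',\lambda')$. Otherwise $x_i\sim\mu_j$ and $y_i=\lambda$.

*Indistinguishability.* Let $\mathbb M_j$ be the law of one pair of counts, and put $m_k=\int(x-\lambda')^kd(\mu_1-\mu_0)$. We have $\mathbb M_0\ge\beta\,\pi_{\lambda'}\otimes\pi_{\lambda'}$ and
$$\sum_s\frac{\pi_x(s)\pi_{x'}(s)}{\pi_{\lambda'}(s)}=e^{(x-\lambda')(x'-\lambda')/\lambda'}.$$
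Therefore
$$\chi^2(\mathbb M_1\|\mathbb M_0)\le\beta^{-1}e^{L^2/\lambda'}\sum_k\frac{m_k^2}{k!\,\lambda'^k}.$$

On $I$ we have $|x-\lambda'|\le2\ell$. Taylor's formula at $\lambda$ and (15) give $|m_k|\le k^2(2\ell)^k(h/r)^2$. Hence
$$\sum_k\frac{m_k^2}{k!\,\lambda'^k}\le(h/r)^4\sum_{k:\,m_k\ne0}\frac{k^4(4L)^k}{k!}\le C(h/r)^4e^{-100L}.$$
In the first case, the last step holds because only $k>100L$ contribute, and for these $(4L)^k/k!\le e^{-2k}$. In the second case it holds because $L=1$.

Since $p/\beta\le4L\kappa_*^4$ and $\kappa_*/\bar\kappa=e^{L-1}$, (14) gives $p\,\chi^2(\mathbb M_1\|\mathbb M_0)\le Cc_2^4$. For small $c_2$, the two laws of the full data are thus within $1/2$ in total variation.

*Separation.* We always have $\|y\|_1\ge p\lambda$. Under prior 0, with probability at least $0.98$, at least $p/10$ coordinates have $x_i=\lambda$, and $\|x-y\|_1\le100ph^2/r$. On this event, $\|x\|_1\ge100M$ and
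$$\mathrm{TV}(P,Q)\le\|x-y\|_1/\|y\|_1\le C\eta h/r .$$
If $\kappa\le\kappa_*$, this and (14) give $D(P,Q)\le\eta/2$ for small $c_2$. If $\kappa>\kappa_*$, then $P=Q$.

Under prior 1, $\mathbb Ex_i\le3\lambda$, and each of the values $(\lambda\pm h,\lambda)$ has probability at least $1/8$. With probability at least $0.98$, each occurs at least $p/10$ times and $100M\le\|x\|_1\le300p\lambda$. Two coordinates carrying these two values have the same $Q$-mass, so together they contribute at least $2h/\|x\|_1$ to $\|P-Q\|_1$. Thus
$$D(P,Q)\ge\mathrm{TV}(P,Q)\ge h/(3000\lambda)=\eta .$$

If an estimator had maximal risk at most $\eta/400$, then by (13) and Markov's inequality the test $\mathbf 1\{\widehat D\ge3\eta/4\}$ would have both errors below $0.05$. This contradicts indistinguishability. ∎

### A.6. A lemma used in the proof of Theorem 1

For a polynomial $q$ of degree at most $d$ on $[a,b]$, the inequalities of Markov and Bernstein [8, Chapter 4] state that
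$$|q'(x)|\le\min\Big\{\frac{2d^2}{b-a},\ \frac d{\sqrt{(x-a)(b-x)}}\Big\}\sup_{[a,b]}|q| .$$

**Lemma 3.** *Let $\lambda>0$, $L\ge1$, $\ell=\sqrt{L(\lambda+L)}$ and $d=\lceil100L\rceil$. Put $\ell_-=\lambda\wedge\ell$ and*
$$I=[\lambda-\ell_-,\lambda+\ell],\qquad r=\frac1{2d}\max\{\sqrt{\ell\ell_-},\ \ell/d\}.$$
*Then $c(\sqrt{\lambda/L}+1/L)\le r\le\ell$. For $0<h\le\lambda\wedge(r/4)$, there is a signed measure $\nu$ on $I$ with $\|\nu\|\le1/2$ and $\int|x-\lambda|\,d|\nu|\le2h^2/r$ such that*
$$\tfrac12\{f(\lambda+h)+f(\lambda-h)\}-f(\lambda)=\int\{f(x)-f(\lambda)\}\,d\nu(x)$$
*for all polynomials $f$ of degree at most $d$.*

*Proof.* The lower bound on $r$ follows from $\ell\ge L$ and $\ell\ell_-\ge L\lambda$. The upper bound is immediate.

Let $q$ have degree at most $d$. For $x\in I$ with $|x-\lambda|\le r$, we have $|q'(x)|\le r^{-1}\sup_I|q|$. If $\ell_-\le\ell/d^2$, this is Markov's inequality. Otherwise $r\le\ell_-/2$, and it follows from Bernstein's inequality.

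Let $I'=\{x\in I:|x-\lambda|\ge r/4\}$. Comparing each point of $I\setminus I'$ with $\lambda+r/4$ gives $\sup_I|q|\le2\sup_{I'}|q|$. Consequently,
$$\big|\tfrac h2\{q(\lambda+h)-q(\lambda-h)\}\big|\le(2h^2/r)\sup_{I'}|q| .$$
By the Hahn–Banach and Riesz theorems, this linear functional is represented by a signed measure $\xi$ on $I'$ with $\|\xi\|\le2h^2/r$.

Set $d\nu=d\xi/(x-\lambda)$, so that $\|\nu\|\le8h^2/r^2\le1/2$. The identity follows by taking $q(x)=\{f(x)-f(\lambda)\}/(x-\lambda)$. ∎

### A.7. Proof of Theorem 2

**Part (a).** Replacing $D$ by $D\wedge1$ preserves membership in $\mathcal D_p(\infty)$ and does not increase any risk. We may therefore assume that $D\le1$. In this proof, put
$$L=\log p,\qquad\lambda=M_0/p,\qquad d=\lceil100L\rceil .$$
We may assume that $\lambda L$ is below a small constant, and hence that $p$ is large. Otherwise $M_0\log p\gtrsim p$, and the claim follows from the bound $R_M(D)\gtrsim p^{1/4}/\sqrt M$ of Theorem 1.

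*Step 1: a moment identity.* For $v\ge0$, let $v_\pm=(\sqrt v\pm\sqrt\lambda/2)^2$. Define probability measures on $\mathbb R_+^2$ by
$$S_v=\tfrac12\{\delta_{(v_+,v_-)}+\delta_{(v_-,v_+)}\},\qquad E_v=\tfrac12\{\delta_{(v_+,v_+)}+\delta_{(v_-,v_-)}\}.$$
At $v_0=\lambda/4$, the measure $S_{v_0}$ is supported on $(\lambda,0)$ and $(0,\lambda)$.

If $f$ is a polynomial of total degree at most $d$, then $\int f\,d(S_v-E_v)$ is an even polynomial in $\sqrt v$ that vanishes at zero. It therefore equals $vq(v)$ for a polynomial $q$ of degree less than $d$.

Put $r=L/(4d^2)$, so that $r\asymp1/L$ and $r\ge v_0$. Markov's inequality for polynomials gives $|q(v_0)|\le\sup_{[0,L]}|q|\le2\sup_{[r,L]}|q|$. As in Lemma 3, there is a signed measure $\nu$ on $[r,L]$ such that, for all $q$ of degree less than $d$,
$$\tfrac14v_0q(v_0)=\int vq(v)\,d\nu(v),\qquad\int v\,d|\nu|\le\frac\lambda8,\qquad\|\nu\|\le C\lambda L\le\frac14 .\tag{16}$$

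*Step 2: a stationary path.* Let $\omega$ be the even, $4$-periodic function that equals $1/2$ on $[0,1/2]$, equals $-1/2$ on $[3/2,2]$, and is linear in between. It is $1$-Lipschitz, and $\omega(t+2)=-\omega(t)$.

Construct independent paths $x_i(t)$, for $i<p$, as follows.

- With probability $2\|\nu_+\|$, the coordinate *moves*. Draw $v$ from $\nu_+/\|\nu_+\|$ and $U$ uniformly from $[0,4)$, and set $x_i(t)=\{\sqrt v+\sqrt\lambda\,\omega(U+t)\}^2$.
- With probability $\|\nu_-\|+1/4$, the path is constant. Draw $v$ from the normalization of $\nu_-+\frac14\delta_{v_0}$, and use the value $v_+$ or $v_-$ with equal probability.
- Otherwise, the path is zero.

Finally, set $x_p(t)=100M_0$ and $P(t)=x(t)/\|x(t)\|_1$.

The process $P(t)$ is stationary. Each pair $(x_i(0),x_i(s))$ is exchangeable, as the substitution $U\mapsto-U-s$ shows. Moreover,
$$|\sqrt{x_i(s)}-\sqrt{x_i(0)}|\le s\sqrt\lambda\qquad\text{for }s\ge0 .\tag{17}$$

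*Step 3: the endpoints are far apart in $D$.* Let $\Pi_0$ be the law of $(x_i(0),x_i(2))$ for $i<p$. Each of the events $\omega(U)=\pm1/2$ has probability $1/4$, so
$$\Pi_0\ge\int S_v\,d\nu_++\int E_v\,d\nu_-+\tfrac14E_{v_0}.$$
It follows that
$$\Pi_1=\Pi_0+\tfrac14(S_{v_0}-E_{v_0})-\int(S_v-E_v)\,d\nu$$
is a probability measure with $\Pi_1\ge\frac14S_{v_0}$. By (16), $\Pi_0$ and $\Pi_1$ have the same moments up to total degree $d$. Since $v_+\le4v$ for $v\ge v_0$, both are supported on $[0,4L]^2$, and their coordinate means are at most $2\lambda$.

Expand $\pi_x(j)\pi_y(l)$ as a power series in $(x,y)$. Summed over $j$ and $l$, the absolute values of the terms of total degree $k$ add up to $\{2(x+y)\}^k/k!$. The Poisson mixtures under $\Pi_0$ and $\Pi_1$ are therefore within
$$\sum_{k>d}\frac{(16L)^k}{k!}\le2^{-d}$$
in total variation. Use these priors independently on the first $p-1$ coordinates, and the intensities $(100M_0,100M_0)$ on the last. The two laws of the full data are within $p2^{-d}\le0.01$.

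Under the prior built from $\Pi_1$, with probability at least $0.98$, at least $p/10$ coordinates equal $(\lambda,0)$ and $\|x\|_1\le300M_0$. On this event, $D(P,Q)\ge\mathrm{TV}(P,Q)\ge\eta:=1/3000$.

Take $c_0=\eta/1000$, and choose an estimator based on $M_0$ samples with maximal risk at most $2c_0$. By (13) and Markov's inequality, its error on the Poisson data exceeds $\eta/3$ with probability at most $0.01$. Its value is therefore at least $2\eta/3$ with probability at least $0.97$ under $\Pi_1$, and hence at least $0.96$ under $\Pi_0$. Applying the error bound under $\Pi_0$, we conclude that
$$\mathbb E\,D(P(0),P(2))\ge\eta/4 .\tag{18}$$

*Step 4: a short step is hard to detect.* Fix $M\ge p$, and put
$$J=\big\lceil4(M_0L)^{1/4}\sqrt{M/p}\,\big\rceil,\qquad s=2/J .$$
By stationarity, the triangle inequality and (18),
$$\mathbb E\,D(P(0),P(s))\ge\eta/(4J).\tag{19}$$

Let $\mathbb Q_1$ be the marginal law of Poisson counts with intensities $(M/M_0)(x(0),x(s))$. Let $\mathbb Q_0$ be their marginal law with intensities $(M/M_0)(x(0),x(0))$.

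For $a\ge b\ge0$, the measures $\frac12(\pi_a\otimes\pi_b+\pi_b\otimes\pi_a)$ and $\frac12(\pi_a^{\otimes2}+\pi_b^{\otimes2})$ differ by $-\frac12(\pi_a-\pi_b)^{\otimes2}$. The $\chi^2$ divergence of the first from the second is thus at most
$$\tfrac12\chi^2(\pi_b\|\pi_a)^2=\tfrac12\big(e^{(a-b)^2/a}-1\big)^2\le\tfrac12\big(e^{4(\sqrt a-\sqrt b)^2}-1\big)^2 .$$

For a moving coordinate, (17) bounds the last exponent by $4s^2M/p\le(M_0L)^{-1/2}\le1$. For any other coordinate, the divergence is zero. By exchangeability and the joint convexity of $\chi^2$, the divergence in each coordinate is at most $C\|\nu_+\|/(M_0L)\le C/p$. Hence
$$1+\chi^2(\mathbb Q_1\|\mathbb Q_0)\le C .\tag{20}$$

*Step 5: conclusion.* Take any estimator of $D$ from $M$ samples, with maximal risk $R$. The median of five independent copies has error greater than $u$ with probability at most $10(R/u)^3$. Its mean squared error is therefore at most $CR^2$.

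Run this median on the Poisson data of Step 4, and call the result $\overline D$. By (13) and $D\le1$, its mean squared error, conditionally on the intensities, is at most $C(R+e^{-M})^2$. Under $\mathbb Q_0$ the target is zero. Cauchy–Schwarz and (20) give
$$\mathbb E\,D(P(0),P(s))\le\mathbb E_{\mathbb Q_1}|\overline D|+C(R+e^{-M})\le C\big(\mathbb E_{\mathbb Q_0}\overline D^2\big)^{1/2}+C(R+e^{-M})\lesssim R+e^{-M}.$$
Together with (19), this yields
$$R+e^{-M}\gtrsim1/J\gtrsim(M_0L)^{-1/4}\sqrt{p/M}.$$
The right side is at least $M^{-1/2}$, and $M\ge p$ is large. The term $e^{-M}$ can thus be absorbed, which proves (a).

**Part (b).** Put $\Lambda_0=\delta\log p/(4C_1)$, which is at least one for large $p$. Take $m=M_0\Lambda_0\in[1,p]$ and $\rho=m^{1/4}$.

Proposition 2 at sample size $M_0$, with $\Lambda=\Lambda_0$, gives
$$R_{M_0}(D_{m,\rho})\lesssim p^{1/2}m^{-3/4}p^{\delta/4}\le p^{-\delta/2}.$$
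For $M\ge p$, the same proposition with $\Lambda=1$ gives $R_M(D_{m,\rho})\lesssim m^{-1/4}\sqrt{p/M}$. ∎
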